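\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spn}{\operatorname{span}}

\title{Identifiability of Sparse Nonlinear ICA by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) asks when hidden sources are determined by a nonlinear mixture of them. Zheng and Zhang (2023) proved that \emph{Structural Sparsity}, a condition on the support of the Jacobian, determines the sources up to a permutation and element-wise transformations, even when the observed variables outnumber them. The established proof extracts a permutation from a determinant, matches the true and estimated supports through it, and excludes further entries by contradiction. We give a direct proof that needs none of these three steps. By a dimension count, the Jacobian of the change of latent coordinates maps certain coordinate subspaces \emph{onto} coordinate subspaces. Every axis is an intersection of these subspaces, so axes go to axes. The argument uses only that an invertible linear map preserves dimensions and intersections. It also yields a short proof of their theorem on partial sparsity and source dependence, with one assumption removed.
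\end{abstract}

\section{Introduction}

A learned representation can be trusted to describe hidden factors only if the data determine those factors. Nonlinear ICA studies this question for observations $\x=\f(\s)$, where the sources $\s$ are independent and $\f$ is unknown. For linear $\f$, independence and non-Gaussianity suffice \citep{comon}. For nonlinear $\f$ they do not, since many mixtures of the sources are again independent \citep{hp}. One remedy is to observe an auxiliary variable that changes the distribution of the sources \citep{hst}.

A second remedy restricts which sources influence which observations. Building on the mechanism sparsity of \citet{lach}, \citet{znz} introduced \emph{Structural Sparsity}: each source is the only common parent of some set of observed variables. The main theorem of \citet[Thm.~3.1]{zz} extends the resulting identifiability to undercomplete mixtures. Later work treats multidimensional factors \citep{matthes}, set-theoretic forms of identifiability \citep{ddl}, and representations already identified up to a rotation \citep{dsreg}.

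The proofs of this theorem that we know rest on a matching lemma: the support of an invertible matrix contains a permutation \citep[Lemma~16]{ll}. \citet{znz} and \citet{zz} obtain the permutation from the Leibniz formula, show that it carries the true support to the estimated one, and finish by contradiction. The same route appears in \citet[Appx.~B.5]{misspec}, and \citet{park} obtain the permutation from Hall's theorem in a discrete analogue.

We show that the matching lemma can be dropped, along with the steps that depend on it (Thm.~\ref{thm:main}). The parents of each observed variable span a coordinate subspace. The sparsity constraint forces its image to be a coordinate subspace too, and intersecting these images finishes the proof. We then apply the argument to partial sparsity and source dependence (Thm.~\ref{thm:partial}).

Both ingredients have precedents. Isolating a coordinate by intersecting subspaces is familiar in dictionary learning, where the \emph{singleton intersection property} of \citet{gh} is the same combinatorial condition as Structural Sparsity. It is also used in weakly supervised disentanglement \citep{locatello,ahuja}. A dimension comparison occurs in the two-sided sparsity lemma of \citet[Appx.~A4.5.1]{causalbind}. There it is applied to the whole space of matrices with a given support, and the proof continues through matched supports and a contradiction. Our contribution is the observation that, when dimensions are counted for each observed variable separately, one intersection replaces the rest of the proof.

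\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$. We work with the model of \citet{zz}:
\begin{equation}\label{eq:model}
p(\s)=\prod_{k=1}^n p_k(s_k),\qquad \x=\f(\s).
\end{equation}
Here $\s$ ranges over an open set $\mathcal S\subseteq\R^n$. The map $\f:\mathcal S\to\R^m$, $m\ge n$, is smooth and injective, and its Jacobian $\J_\f$ has rank $n$ everywhere. An estimated model has the same form and produces the same observations, with a mixing function $\hat\f$ on $\hat{\mathcal S}\subseteq\R^n$ whose image is that of $\f$.

The estimated sources are $\hat\s=\h(\s)$, where $\h=\hat\f^{-1}\circ\f$ is taken to be differentiable, as it is in the original proof. The chain rule gives $\J_\f(\s)=\J_{\hat\f}(\hat\s)\J_\h(\s)$. By the rank condition $\J_\h$ is invertible and continuous, and
\begin{equation}\label{eq:chain}
\J_{\hat\f}(\hat\s)=\J_\f(\s)\,\T(\s),\qquad \T(\s):=\J_\h(\s)^{-1}.
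\end{equation}

\begin{definition}
For $\mathcal A\subseteq[n]$, the \emph{coordinate subspace} $\R^n_{\mathcal A}$ is the span of the standard row vectors $e_j$, $j\in\mathcal A$. Matrices act on it from the right.
\end{definition}

Thus $\dim\R^n_{\mathcal A}=|\mathcal A|$ and $\R^n_{\mathcal A}\cap\R^n_{\mathcal B}=\R^n_{\mathcal A\cap\mathcal B}$.

\begin{definition}
The \emph{support} of a matrix, or of a matrix-valued function, is the set of positions whose entry is not identically zero.
\end{definition}

Let $\F$ and $\hat\F$ be the supports of $\J_\f$ and $\J_{\hat\f}$. The set $\F_i=\{j:(i,j)\in\F\}$ lists the parents of $x_i$, and $\hat\F_i$ is defined likewise. Let $\mathcal T$ be the set of constant matrices whose support equals that of the function $\T$.

\section{Identifiability with undercompleteness}

We state the theorem with its constraint on the estimator listed as a third assumption. The original imposes this constraint in the text that follows the statement.

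\begin{theorem}[\citealp{zz}, Thm.~3.1]\label{thm:main}
In the setting of Sec.~\ref{sec:prelim}, assume the following.
\begin{enumerate}[label=\roman*.,ref=\roman*]
\item\label{a:span} For every $i\in[m]$ there are points $\s^{(1)},\dots,\s^{(|\F_i|)}$ and a matrix $M\in\mathcal T$ such that the rows $\J_\f(\s^{(\ell)})_{i,:}$ span $\R^n_{\F_i}$, and each $\J_\f(\s^{(\ell)})_{i,:}M$ lies in $\R^n_{\hat\F_i}$.
\item\label{a:ss} \underline{(Structural Sparsity)} Every $k\in[n]$ has a set $\mathcal C_k\subseteq[m]$ with $\bigcap_{i\in\mathcal C_k}\F_i=\{k\}$.
\item\label{a:reg} \underline{(Sparsity regularization)} $|\hat\F|\le|\F|$.
\end{enumerate}
Then $\T(\s)=\mathbf D(\s)\mathbf P$ on all of $\mathcal S$, with $\mathbf D(\s)$ invertible and diagonal and $\mathbf P$ a fixed permutation matrix. Hence $\h$ is an element-wise invertible transformation followed by a permutation on every convex open subset of $\mathcal S$, and so on $\mathcal S$ itself if it is $\R^n$ or a product of intervals.
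\end{theorem}

The complete proof is in Appx.~\ref{app:main}. Each assumption is used once. Assumption~\ref{a:span} makes $\T(\s)$ map $\R^n_{\F_i}$ \emph{into} $\R^n_{\hat\F_i}$. Assumption~\ref{a:reg} leaves no spare dimension, so the map is \emph{onto}. Assumption~\ref{a:ss} presents each axis as an intersection of these subspaces. For example, if three observed variables have parents $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, then three coordinate planes go to coordinate planes, and the axes in which they meet go to axes.

The first step is shared with the earlier proof. That proof then has to
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item find a permutation $\sigma$ in the support of $\T$, by expanding a determinant;
\item show, by an inclusion and a count, that $\hat\F$ is $\F$ with its columns permuted by $\sigma$;
\item suppose that $\T$ has a further nonzero entry, and pull it back through $\sigma$ to contradict Structural Sparsity.
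\end{enumerate}
However tersely it is written, that route constructs a candidate permutation and identifies the dependency graph before it identifies any source. Of (a)--(c) we keep only the count. Each source is identified directly, and the permutation is read off at the end.

The statement makes two points of the original explicit. First, Assumption~\ref{a:span} is printed there for $i\in[n]$, but its proof uses all $m$ rows, and \citet[Assumption~1]{ddl} later state it for all rows. Second, the original proof ends at $\T(\s)=\mathbf D(\s)\mathbf P$ and takes this identity as the meaning of element-wise identifiability. We prove the identity with no condition on the shape of $\mathcal S$, and use convexity only to integrate it. Sec.~\ref{sec:examples} shows why both clarifications are needed.

\section{Identifiability with partial sparsity and source dependence}

The proof of Thm.~\ref{thm:main} never uses independence, and it uses the sets $\mathcal C_k$ one at a time. So if Assumptions~\ref{a:span} and~\ref{a:reg} hold and $\mathcal C_k$ exists for just one $k$, Eq.~\eqref{eq:axis} still places the $k$-th row of $\T(\s)$, which is $\partial s_k/\partial\hat\s$, on a fixed axis. That source is therefore identified on its own. \citet{ddl} give related guarantees for intersections of parent sets.

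\citet{zz} consider a different relaxation, in which no support condition is placed on some of the sources. They split $\s=(\s_I,\s_D)$ into blocks of sizes $n_I$ and $n_D$, and let an observed variable $\uu$ act on the second block:
\begin{equation}\label{eq:partial}
p(\s\mid\uu)=p(\s_D\mid\uu)\prod_{k=1}^{n_I}p_k(s_k).
\end{equation}
In this section both models have this form, with the same block sizes, and they give the same law of $\x$ for each $\uu$. We take $\mathcal S$ and $\hat{\mathcal S}$ to be products of open intervals, possibly unbounded, on which the densities are positive and continuously differentiable.

\begin{theorem}\label{thm:partial}
Suppose there are values $\uu_0,\dots,\uu_{n_D}$ such that the functions
\[
q_j(\s_D)=\log p(\s_D\mid\uu_j)-\log p(\s_D\mid\uu_0),\qquad j\in[n_D],
\]
have linearly independent gradients at every point. Then $\hat\s_D$ is an invertible function of $\s_D$.

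Suppose also that Assumptions~\ref{a:span}--\ref{a:reg} hold with both Jacobians restricted to their first $n_I$ columns, and $\T$ to its upper left $n_I\times n_I$ block. Then $\hat\s_I$ is obtained from $\s_I$ by an element-wise invertible transformation and a permutation.
\end{theorem}

The proof is in Appx.~\ref{app:partial}. These are the conclusions of Thms.~4.1 and~4.2 of \citet{zz}, with the support conditions in the form used in their proofs. Those theorems also assume that two values of $\uu$ give different probabilities to every non-null event that is not determined by $\s_I$. This allows them to import an argument of \citet{kong}. We need neither the assumption nor that argument. Once sparsity has reduced the problem to one dimension, it suffices that an increasing map between two given distributions on intervals is unique. This fact is classical, and \citet{brehmer} use it in a similar way.

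\section{Examples}\label{sec:examples}

The following examples concern the statement of Thm.~\ref{thm:main}. They play no part in its proof.

\paragraph{The first $n$ rows are not enough.}
Let $\s$ be standard Gaussian in $\R^2$ and set
\[
\f(\s)=\bigl(\|\s\|^2,\ \|\s\|^2,\ s_1,\ s_2,\ s_1+s_2,\ s_1-s_2\bigr).
\]
The vector $\hat\s=(s_1+s_2,\ s_1-s_2)/\sqrt2$ is also standard Gaussian, and it produces the same observations through
\[
\hat\f(\hat\s)=\Bigl(\|\hat\s\|^2,\ \|\hat\s\|^2,\ \tfrac{\hat s_1+\hat s_2}{\sqrt2},\ \tfrac{\hat s_1-\hat s_2}{\sqrt2},\ \sqrt2\,\hat s_1,\ \sqrt2\,\hat s_2\Bigr).
\]
Both models satisfy Structural Sparsity, and $|\F|=|\hat\F|=10$. Assumption~\ref{a:span} holds for $i=1,2$, because the gradients $2\s$ span $\R^2$ and $\hat\F_i=\{1,2\}$. Yet $\hat\s$ mixes the sources. The printed range $i\in[n]$ must therefore be read as $i\in[m]$.

\paragraph{Integration needs a condition on the domain.}
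Let $\s$ be uniform on $\bigl((0,1)\cup(2,3)\bigr)\times(0,1)$, and let $\f(\s)=(s_1,s_2,s_1)$. Put $\h(\s)=\s$ if $s_1<1$ and $\h(\s)=(s_1,1-s_2)$ if $s_1>2$, and let $\hat\f=\f\circ\h^{-1}$. Then $\h$ preserves the law of $\s$, we have $\hat\F=\F$, and all three assumptions hold with $M$ the identity. Here $\T(\s)=\operatorname{diag}(1,\pm1)$, as the theorem asserts, but $\hat s_2$ is not a function of one source on the whole domain.

\section{Conclusion}

Identifiability under Structural Sparsity follows from one dimension count and one intersection, with no determinant expansion or matching lemma. The same argument covers partial sparsity and source dependence. We have not revisited the results of \citet{zz} on grouping structures within $\s_D$, which concern second derivatives of the densities. Like the original, our proof treats exact supports and gives no finite-sample guarantee.

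\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $V_i=\R^n_{\F_i}$ and $\hat V_i=\R^n_{\hat\F_i}$, and fix $\s\in\mathcal S$. The matrix $M$ of Assumption~\ref{a:span} sends a spanning set of $V_i$ into $\hat V_i$, so $V_iM\subseteq\hat V_i$. This says exactly that $M_{j,l}=0$ whenever $j\in\F_i$ and $l\notin\hat\F_i$. Since $\T(\s)$ vanishes wherever $M$ does, $V_i\T(\s)\subseteq\hat V_i$ as well.

As $\T(\s)$ is invertible, comparing dimensions gives $|\F_i|\le|\hat\F_i|$ for every $i$. The two sides sum to $|\F|$ and $|\hat\F|$, so by Assumption~\ref{a:reg} no inequality is strict. Hence $V_i\T(\s)=\hat V_i$.

A bijection commutes with intersections, so Assumption~\ref{a:ss} gives
\begin{equation}\label{eq:axis}
\spn\{e_k\T(\s)\}=\Bigl(\,\bigcap_{i\in\mathcal C_k}V_i\Bigr)\T(\s)=\bigcap_{i\in\mathcal C_k}\hat V_i .
\end{equation}
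The left side is a line, and the right side is a coordinate subspace that does not depend on $\s$. So the $k$-th row of $\T(\s)$ spans a fixed axis $\spn\{e_{\pi(k)}\}$. The rows are independent, so $\pi$ is a permutation and $\T(\s)=\mathbf D(\s)\mathbf P$.

For the last assertion, $\J_\h=\mathbf P^{\top}\mathbf D^{-1}$ shows that the gradient of $h_{\pi(k)}$ is everywhere a nonzero multiple of $e_k$. On a convex open set, $h_{\pi(k)}$ is therefore a strictly monotone function of $s_k$ alone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}\label{app:partial}

\begin{proof}
Let $\g=\h^{-1}$, so that $\T(\s)=\J_\g(\hat\s)$. We begin with the likelihood-ratio step of \citet{zz}. The change of variables formula reads $\hat p(\hat\s\mid\uu)=p(\g(\hat\s)\mid\uu)\,|\det\J_\g(\hat\s)|$. Take logarithms and subtract the case $\uu_0$ from the case $\uu_j$. By Eq.~\eqref{eq:partial},
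\[
\log\hat p(\hat\s_D\mid\uu_j)-\log\hat p(\hat\s_D\mid\uu_0)=q_j\bigl(\g_D(\hat\s)\bigr).
\]
Differentiating in $\hat\s_I$ gives $\nabla q_j\,(\partial\g_D/\partial\hat\s_I)=0$ for all $j$, so $\partial\g_D/\partial\hat\s_I=0$. Thus $\J_\g$ is block upper triangular, and so is its inverse $\J_\h$. The domains are products of intervals, so $\g_D$ depends only on $\hat\s_D$, and $\h_D$ only on $\s_D$. These two maps are mutually inverse because $\g$ and $\h$ are. This proves the first claim.

The upper left block $\partial\g_I/\partial\hat\s_I$ of the triangular matrix $\T(\s)$ is invertible. The first three paragraphs of Appx.~\ref{app:main} use only invertibility and Assumptions~\ref{a:span}--\ref{a:reg}, so they show that this block is a diagonal matrix times a fixed permutation matrix. After relabeling $\hat\s_I$, we can write $s_k=g_k(\hat s_k,\hat\s_D)$ for $k\in[n_I]$. The derivative in $\hat s_k$ is continuous and nonzero on a connected set, so it has one sign. Replacing $\hat s_k$ by $-\hat s_k$ if necessary, we take it to be positive.

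It remains to remove the dependence on $\hat\s_D$. Fix $\uu=\uu_0$, and let $\Phi_k$ and $\hat\Phi_k$ be the distribution functions of $s_k$ and $\hat s_k$. By Eq.~\eqref{eq:partial}, each of $\hat s_k$ and $s_k$ is independent of $\hat\s_D=\h_D(\s_D)$. For $t$ in the range of $\hat s_k$, the events $\{\hat s_k\le t\}$ and $\{s_k\le g_k(t,\hat\s_D)\}$ coincide. Conditioning on $\hat\s_D=\mathbf z$ gives
\[
\hat\Phi_k(t)=\Phi_k\bigl(g_k(t,\mathbf z)\bigr)
\]
for almost every $\mathbf z$, and by continuity for every $\mathbf z$. The densities are positive, so both distribution functions are strictly increasing on their intervals. Hence $s_k=\Phi_k^{-1}(\hat\Phi_k(\hat s_k))$ is an invertible function of $\hat s_k$ alone.
\end{proof}

\end{document}
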